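\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}
\usepackage[margin=1.2in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathsf{R}}
\newcommand{\cL}{\mathsf{L}}
\newcommand{\cM}{\mathsf{M}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The complexity of AE solvability and of general quantified solvability of interval linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interval linear system is AE solvable if, whatever values its universally quantified coefficients take, the other coefficients can be chosen so that the system has a solution. We determine the complexity of this property, and of its analogue for every quantifier prefix, for the four canonical types of systems. With free variables, AE solvability is polynomially equivalent to deciding arbitrary $\forall\exists$ sentences over the reals that are linear in the existential variables. It is thus hard both for $\Pi_2^p$ and for the universal theory of the reals. We also show that no finite family of linear systems of polynomial size, with coefficients of polynomial degree in the data, characterizes it. With an unrestricted prefix, three of the four types are as hard as the whole first-order theory of the reals. Finally, we treat systems whose existential intervals lie in the right-hand side, that is, multistage robust linear programs with an interval matrix. Here every fixed prefix stays within the universal theory of the reals, whereas an unrestricted prefix makes the problem coNEXP-hard, even for bounded variables.
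\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Whether an interval linear system counts as solvable depends on how its coefficients are quantified. The two pure cases, weak solvability (some realization has a solution) and strong solvability (every realization has one), are well understood. Both reduce to finitely many real linear systems built from the interval endpoints. Depending on the type of the system, they are polynomial, NP-complete or coNP-complete \cite{Hla13,HHC,Roh06}.

Hlad\'{\i}k \cite{Hla15} combined the two quantifiers in the notion of AE solvability. He found a reduction of the same kind for systems in which no existential coefficient multiplies a free variable, and he asked for a complete characterization. The general problem is expected to be very hard \cite{Hla18}, but we know of no published hardness result beyond what it inherits from the pure cases.

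Longer quantifier prefixes have been studied for solutions rather than for solvability \cite{LakSha,Sharaya,Shary}. There they cause little trouble, since a given vector can be tested in polynomial time for any prefix \cite{Kre}. Solvability is closer to adjustable robust optimization, which is NP-hard already for two stages \cite{BGGN}. Problems with discrete decisions reach higher levels of the polynomial hierarchy \cite{GLW}. The classification of two-stage problems by Poss et al.\ \cite{PKGH} assumes a fixed recourse matrix, and the theory of the reals enters it through decision-dependent uncertainty. Quantified linear programs \cite{Sub} allow any prefix, but their matrix is real.

The classical theory rests on the fact that each interval occurs in one place only. We show that a single alternation of quantifiers removes this advantage, and we use this to classify solvability for all prefixes.

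\paragraph*{Notation.}
Interval quantities are set in boldface. An interval matrix $\iv A=[\underline A,\overline A]$ has midpoint $A_c$ and radius $A_\Delta$. Inequalities and absolute values apply entrywise, $e$ is the vector of ones, and $\sgn(0)=1$. The general form of an interval linear system is
\begin{align}\label{gen}
\iv Ax+\iv By=\iv a,\quad \iv Cx+\iv Dy\le\iv b,\quad x\ge0,
\end{align}
and the four canonical types are
\begin{align*}
\text{I: }\iv Ax=\iv b,\qquad
\text{II: }\iv Ax=\iv b,\ x\ge0,\qquad
\text{III: }\iv Ax\le\iv b,\qquad
\text{IV: }\iv Ax\le\iv b,\ x\ge0.
\end{align*}
The nondegenerate entries are called \emph{parameters}. They vary independently of one another.

\paragraph*{Solvability concepts.}
A \emph{prefix} is a nonempty word $\pi=Q_1\cdots Q_k$ in which $\forall$ and $\exists$ alternate. We write $\pi^-$ for $\pi$ without its last letter, and $\bar\pi$ for $\pi$ with the two quantifiers interchanged. Let the parameters of a system be divided into blocks $\iv p^1,\dots,\iv p^k$, some of which may be empty. The system is \emph{$\pi$-solvable} if
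\begin{align*}
Q_1p^1\in\iv p^1\ \cdots\ Q_kp^k\in\iv p^k:\ \text{the resulting real system has a solution.}
\end{align*}
Weak, strong and AE solvability correspond to $\pi=\exists$, $\forall$ and $\forall\exists$. We sometimes read this statement as a game between a universal and an existential player.

\paragraph*{Complexity classes.}
Inputs are rational, reductions are polynomial-time many-one, and ``construct'' means construct in polynomial time. A \emph{formula} is built by binary $\wedge$ and $\vee$ from atoms $f\le0$ and $f<0$. Here $f$ is an integer polynomial given by its monomials, with exponents in unary. Equations and negations are abbreviations. A formula is \emph{linear in $u$} if every $f$ has total degree at most one in the vector $u$; its dependence on the other variables is not restricted. Consider sentences
\begin{align}\label{sent}
Q_1u^1\in\R^{n_1}\ \cdots\ Q_ku^k\in\R^{n_k}:\ \varphi(u^1,\dots,u^k).
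\end{align}
We use the following classes, each consisting of the problems reducible to deciding \eqref{sent}:
\begin{itemize}
\item $\cR(\pi)$, where the prefix $\pi$ is fixed;
\item $\cL(\pi)$, where $\pi$ is fixed and $\varphi$ is linear in the last block $u^k$;
\item $\cR(*)$, where the prefix is part of the input.
\end{itemize}
The classes $\cR(\pi)$ are the levels of the real polynomial hierarchy \cite{SS}. In particular, $\cR(\forall)=\forall\R$ is the class of the universal theory of the reals. The class $\cR(*)$ is that of the whole first-order theory. We have $\cL(\exists)=\mathrm{NP}$ and $\cL(\forall)=\mathrm{coNP}$, and for the empty word we let $\cL$ be P. In general, $\cL(\pi)$ contains the level $\Sigma_k^p$ or $\Pi_k^p$ of the polynomial hierarchy with the same prefix, and for $k\ge2$
\begin{align*}
\cR(\pi^-)\subseteq\cL(\pi)\subseteq\cR(\pi)\subseteq\mathrm{PSPACE};
\end{align*}
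see \cite{SS} for the last inclusion.

We will need the following result of Rohn and Kreslov\'a.

\begin{theorem}[\cite{RK}]\label{thmRK}
The system $\iv Ax\le\iv b$ is strongly solvable if and only if some $x$ satisfies $A_cx+A_\Delta|x|\le\underline b$.
\end{theorem}

\paragraph*{Goal.}
Section~\ref{sGen} gives the exact complexity of $\pi$-solvability for every prefix and every canonical type (Table~\ref{tab}). Section~\ref{sAE} returns to AE solvability. There we show that the open case of \cite{Hla15} has no characterization by linear systems of polynomial size and degree, that it stays $\cL(\forall\exists)$-complete for bounded variables, and how its complexity depends on the position of the universal intervals. Section~\ref{sTol} classifies systems whose existential intervals lie in the right-hand side. For an unrestricted prefix, this convex problem turns out to be coNEXP-hard.

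%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Solvability for a general prefix}\label{sGen}

\subsection{Description}

We first describe what AE solvability can express. Call a formula \emph{conic} if all its polynomials are linear forms. The set it defines is invariant under positive scaling.

\begin{lemma}\label{lemProd}
Let $\varphi(p,u)$, $p\in\R^n$, be linear in $u$.
\begin{enumerate}[(i)]
\item One can construct a conic formula $\kappa(\xi)$ and equations
\begin{align}\label{prod}
w_t=p_{i(t)}v_t,\quad t=1,\dots,T,
\end{align}
where $v_t,w_t$ are entries of $\xi$, such that for every $p$ we have $\exists u\,\varphi(p,u)$ if and only if some $\xi$ satisfies $\kappa$ and \eqref{prod}.
\item Suppose that the entries of $p$ are quantified over $\R$ in front of $\exists u\,\varphi$. One can construct an equivalent sentence with the same prefix, again linear in the innermost vector, whose other variables range over $[-1,1]$.
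\end{enumerate}
\end{lemma}

\begin{proof}
(i) Introduce a variable $h>0$, substitute $u=\tilde u/h$, and multiply every polynomial by $h$. Each monomial becomes an integer multiple of $p_{i_1}\cdots p_{i_d}v$, where $v$ is $h$ or an entry of $\tilde u$. Evaluate this product by $d$ equations of the form \eqref{prod} with new variables $w_t$. What remains of $\varphi$, together with $h>0$, is conic.

(ii) Replace each $p_i$ by two variables $p_i',p_i''\in[-1,1]$ in the same block. The pair represents $p_i'/p_i''$ if $p_i''\ne0$, and it represents $0$ otherwise. Thus every pair represents a real number and every real number is represented. It remains to replace each equation $w_t=p_iv_t$ from (i) by
\begin{align*}
(p_i''\ne0\wedge p_i''w_t=p_i'v_t)\vee(p_i''=0\wedge w_t=0),
\end{align*}
which is linear in $\xi$.
\end{proof}

In \eqref{prod}, one $p_i$ may occur many times, which an interval system does not allow. We therefore let the universal player supply copies of $p_i$. A copy can be used only once, but the solution is chosen last. So a copy can be used either for a multiplication or, if it is wrong, for exposing the error.

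For a scalar $r$, the \emph{port} of $r$ is the inequality
\begin{align}\label{port}
r\,\alpha(r)\le\beta(r),
\end{align}
where $\alpha(r)$ and $\beta(r)$ are two new free variables attached to the symbol $r$.

\begin{lemma}\label{lemCopy}
Let $\varphi(p,u)$ be linear in $u$. One can construct a vector $c$ of $2T$ new scalars and a conic formula $\Psi(\zeta)$, where $\zeta$ includes the port variables of all entries of $p$ and $c$, such that for every $p\in[-1,1]^n$
\begin{align*}
\exists u\,\varphi(p,u)\quad\Leftrightarrow\quad
\forall c\in[-1,1]^{2T}\ \exists\zeta:\ \zeta\text{ satisfies $\Psi$ and all ports.}
\end{align*}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemProd}(i), and introduce two copies $c_t^+,c_t^-$ for each $t$. Let $\zeta$ consist of $\xi$ and the port variables. Let $\Psi$ be the disjunction of the formula
\begin{align}\label{honest}
\kappa(\xi)\wedge\bigwedge_{t,\pm}\big(\alpha(c_t^\pm)=\pm v_t\ \wedge\ \beta(c_t^\pm)=\pm w_t\big)
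\end{align}
and of the $2T$ formulas
\begin{align}\label{cheat}
\alpha(c_t^\pm)+\alpha(p_{i(t)})=0\ \wedge\ \beta(c_t^\pm)+\beta(p_{i(t)})<0.
\end{align}

Suppose that a copy $r$ differs from its original $p_i$. Put $\alpha(r)=p_i-r=-\alpha(p_i)$, satisfy these two ports with equality, and set all other variables to zero. Then all ports hold and $\beta(r)+\beta(p_i)=-(r-p_i)^2<0$. Hence \eqref{cheat} holds.

Now suppose that $c_t^\pm=p_{i(t)}$ for all $t$; this vector $c$ lies in $[-1,1]^{2T}$. Adding the two ports involved in \eqref{cheat} shows that \eqref{cheat} cannot hold. Under \eqref{honest}, the ports of $c_t^+$ and $c_t^-$ read $p_{i(t)}v_t\le w_t$ and $-p_{i(t)}v_t\le-w_t$, which is \eqref{prod}. The ports of the $p_i$ can be satisfied by zeros. So for this $c$ a suitable $\zeta$ exists if and only if $\exists u\,\varphi(p,u)$.
\end{proof}

Disjunctions are provided by existential intervals, as in the classical NP-hardness proofs for weak solvability \cite{Roh06}.

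\begin{lemma}\label{lemOr}
Let all atoms of $\Phi(\zeta)$ have the form $\ell(\zeta)\le0$ with $\ell$ affine. One can construct a system of type III, with matrix parameters $[-1,1]$ and all other entries integer, whose weak solution set projects onto $\{\zeta:\Phi(\zeta)\}$.
\end{lemma}

\begin{proof}
For each occurrence $\psi$ of a subformula, introduce a variable $\nu_\psi$ and the constraints
\begin{align*}
&\ell(\zeta)\le\nu_\psi&&\text{if $\psi$ is }\ell\le0,\\
&\nu_{\psi'}\le\nu_\psi,\quad\nu_{\psi''}\le\nu_\psi&&\text{if }\psi=\psi'\wedge\psi'',\\
&\mu_\psi=\nu_{\psi'}-\nu_{\psi''},\quad \nu_{\psi'}+\nu_{\psi''}+[-1,1]\,\mu_\psi\le2\nu_\psi&&\text{if }\psi=\psi'\vee\psi''.
\end{align*}
Add $\nu_\Phi\le0$, and write each real equation as two inequalities. The third line holds for some value of its parameter if and only if $\min(\nu_{\psi'},\nu_{\psi''})\le\nu_\psi$. By induction, $\nu_\psi\le0$ implies $\psi$, so every weak solution satisfies $\Phi$. Conversely, given $\zeta$, define $\nu_\psi$ as $\ell(\zeta)$, as the maximum, and as the minimum, respectively. Then $\nu_\psi\le0$ for every true $\psi$.
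\end{proof}

\begin{proposition}\label{propSim}
Let $\varphi(p,u)$, $p\in\R^n$, be linear in $u$. One can construct a system $\iv Ax\le b$ with integer $b$ and the following properties. Exactly $n$ entries of $\iv A$ are the symbols $p_1,\dots,p_n$. Every other entry is an integer, or an interval $[-1,1]$ marked as universal or existential. For every $p\in[-1,1]^n$, the system is AE solvable if and only if $\exists u\,\varphi(p,u)$. If $n=0$, there is no universal interval.
\end{proposition}

\begin{proof}
Take $\Psi$ and the ports from Lemma~\ref{lemCopy}, with the copies as universal parameters. Replace each strict atom $\ell<0$ of $\Psi$ by $\ell+1\le0$. This does not affect the existence of $\zeta$, because $\Psi$ and the ports are invariant under positive scaling. Encode the resulting formula by Lemma~\ref{lemOr}, with existential parameters.
\end{proof}

\subsection{Complexity}

\begin{table}[t]
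\renewcommand\arraystretch{1.25}
\caption{Complexity of $\pi$-solvability. The first two lines are classical, and the upper bounds for types II and IV in the third line follow from \cite{Hla15}.\label{tab}}
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
prefix & $Ax=b$ & $Ax=b,\ x\ge0$ & $Ax\le b$ & $Ax\le b,\ x\ge0$\\
\midrule
$\exists$ (weak) & NP & P & NP & P\\
$\forall$ (strong) & coNP & coNP & P & P\\
$\forall\exists$ (AE) & $\cL(\forall\exists)$ & coNP & $\cL(\forall\exists)$ & P\\
\midrule
fixed $\pi$ ending in $\exists$ & $\cL(\pi)$ & $\cL(\pi^-)$ & $\cL(\pi)$ & P\\
fixed $\pi$ ending in $\forall$ & $\cL(\pi)$ & $\cL(\pi)$ & $\cL(\pi^-)$ & P\\
part of the input & $\cR(*)$ & $\cR(*)$ & $\cR(*)$ & P\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{thmMain}
The problems marked P in Table~\ref{tab} are decidable in polynomial time. Every other problem in the table is complete for the class shown. The general form \eqref{gen} has the same complexity as type I.
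\end{theorem}

\begin{proof}
\emph{Duality.} By the Farkas lemma, a realization of \eqref{gen} has no solution if and only if
\begin{align*}
A^Tv+C^Tw\ge0,\quad B^Tv+D^Tw=0,\quad a^Tv+b^Tw\le-1,\quad w\ge0
\end{align*}
has one. For types I, II and III, the alternative system can be written as
\begin{align*}
A^Tv=0,\ b^Tv=-1;\qquad
-A^Tv\le0,\ b^Tv\le-1;\qquad
A^Tw=0,\ b^Tw=-1,\ w\ge0,
\end{align*}
which are of types I, III and II, respectively. Each original entry occurs exactly once, so the alternatives again form an interval system. The original system is $\pi$-solvable if and only if this one is not $\bar\pi$-solvable. The class $\cL(\bar\pi)$ consists of the complements of the problems in $\cL(\pi)$, and $\cR(*)$ is closed under complement. Hence the claims for type II follow from those for type III. For type I and for \eqref{gen}, it suffices to treat prefixes ending in $\exists$.

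\emph{Membership for $\pi$ ending in $\exists$.} A matrix parameter $r\in[\underline r,\overline r]$ of the last block occurs in a single product $rv$ with a variable $v$. Replace this product by a new variable $w$ subject to
\begin{align}\label{elim}
(\underline rv\le w\le\overline rv)\vee(\overline rv\le w\le\underline rv).
\end{align}
The resulting formula is linear in the unknowns, the new variables and the right-hand side parameters of the last block, taken together. After moving the ranges of the parameters into the formula, we obtain a sentence of the kind that defines $\cL(\pi)$.

\emph{Hardness for $\pi$ ending in $\exists$.} Take a sentence \eqref{sent} linear in $u^k$. By Lemma~\ref{lemProd}(ii), we may assume that the variables $p_i$ of the first $k-1$ blocks range over $[-1,1]$. Apply Proposition~\ref{propSim} and make each $p_i$ a parameter of its original block. Add the new universal parameters to block $k-1$, and let the existential ones form block $k$. This system of type III is $\pi$-solvable if and only if the sentence is true.

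To get type I, replace each row $g^Tx\le g_0$ by
\begin{align}\label{toEq}
g^Tx+s=g_0+1,\quad [0,1]\,s=1,
\end{align}
with a new free variable $s$ and a new parameter in the last block. The second equation can be satisfied exactly when $s\ge1$.

\emph{Type III with $\pi$ ending in $\forall$.} Fix the first $k-1$ blocks. Write the system as $(A'+\iv A'')x\le b'+\iv b''$, where $\iv A''$ and $\iv b''$ hold the last block and are zero elsewhere. By Theorem~\ref{thmRK}, it is strongly solvable if and only if
\begin{align*}
(A'+A''_c)x+A''_\Delta s\le b'+\underline b'',\quad -s\le x\le s
\end{align*}
is solvable. Each remaining parameter occurs here once. So the problem reduces to $\pi^-$-solvability of type III, and for $k=1$ to linear programming. The converse reduction appends an empty block.

\emph{Type IV.} The solution set grows when a matrix entry decreases or a right-hand side increases. Each parameter can therefore be fixed at the endpoint favourable to its player, and one linear program remains.

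\emph{Unrestricted prefix.} Membership in $\cR(*)$ is clear. Any sentence ends in $\forall\exists$ and is linear in its last block once we append one or two empty blocks. The reductions above are uniform in the prefix, so they prove $\cR(*)$-hardness.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{AE solvability}\label{sAE}

By Theorem~\ref{thmMain}, AE solvability of types I and III is both $\forall\R$-hard and $\Pi_2^p$-hard. It lies in $\Pi_2^p$ only if $\forall\R\subseteq\Pi_2^p$, and in $\forall\R$ only if $\Pi_2^p\subseteq\forall\R$. We now look at this prefix more closely.

\subsection{Limits of linear conditions}

By Proposition~\ref{propSim}, every semialgebraic subset of $[-1,1]^n$ defined over $\mathbb Q$ is the set of values of $n$ entries for which a certain system is AE solvable.

\begin{example}
Apply Proposition~\ref{propSim} to the formula $2p^2\ne1$, and make $p\in[-1,1]$ a universal parameter. The resulting system is not AE solvable. Yet it is weakly solvable for every rational choice of the universal parameters, and in particular for every choice of endpoints.
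\end{example}

Fix the dimensions of a system and a quantifier for each entry. A \emph{linear criterion} consists of finitely many systems of linear equations and nonstrict inequalities, whose coefficients are real polynomials in the interval endpoints, and of a Boolean function. This function must compute AE solvability from the information on which of the systems are solvable. The criterion has \emph{order} $(N+1)d$ if the systems have at most $N$ variables and their coefficients have degree at most $d$. The number of systems is not restricted. The finite reductions in \cite{Hla13,Hla15,Roh06} are criteria whose order is linear in the dimensions. The next result uses no complexity assumption.

\begin{theorem}\label{thmCrit}
There is $\gamma>0$ with the following property. For all large $n$, and a suitable assignment of quantifiers, every linear criterion for AE solvability of $n\times n$ systems $\iv Ax\le\iv b$ has order at least $2^{\gamma n}$.
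\end{theorem}

\begin{proof}
Apply Proposition~\ref{propSim} to $\bigvee_{j=1}^k(p_j\ne p_{j-1}^2)$. Make $p_1,\dots,p_{k-1}\in[-1,1]$ universal parameters, and keep $s=p_0$ and $t=p_k$ as degenerate entries. For $(s,t)\in[-1,1]^2$, the system is AE solvable if and only if $t\ne s^{2^k}$. The construction uses $O(k)$ products, copies and subformulas, and hence $O(k)$ rows and columns. For $k=\lceil\gamma n\rceil$ with $\gamma$ small, we can pad it with zeros to size $n\times n$.

A system $Mz\le m$ is solvable if and only if it has a solution with $z_J=M_{IJ}^{-1}m_I$ and zeros outside $J$, where $M_{IJ}$ is a nonsingular, possibly empty, submatrix. Each residual of such a vector is, up to a sign given by the indices, a quotient of two minors of $(M\ m)$, or zero. So the answer of a criterion is determined by the signs of finitely many minors. On our family they are polynomials in $(s,t)$ of degree at most $(N+1)d$. Discard those that vanish identically.

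The answer is not locally constant at any point $(s,s^{2^k})$ with $|s|<1$. Hence one of the remaining polynomials vanishes there. Some polynomial then vanishes at infinitely many of these points, so it is divisible by $t-s^{2^k}$. Therefore $(N+1)d\ge2^k$.
\end{proof}

By \eqref{toEq}, the same holds for equations.

\subsection{Bounded variables}

The proof of Proposition~\ref{propSim} scales solutions by arbitrarily large factors. This is not the source of the hardness. To show it, we use the standard device of simulating infinitesimals by repeated squaring; cf.\ \cite{SS}. We rely on the following case of quantifier elimination \cite[Theorem~14.16]{BPR}. Consider a formula with two free variables, two quantifier blocks of sizes $k_1,k_2\ge1$, and quadratic integer polynomials with coefficients of bit size $\tau$. It is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(k_1k_2)}$ and integer coefficients of bit size $\tau2^{O(k_1k_2)}$.

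\begin{theorem}\label{thmBounded}
AE solvability of systems $\iv Ax\le\iv b$, $-e\le x\le e$ is $\cL(\forall\exists)$-complete.
\end{theorem}

\begin{proof}
We reduce from the hard instances of type III in Theorem~\ref{thmMain}. Such an instance has a real right-hand side $b$ and a matrix $A(p,q)$ with universal parameters $p$ and existential parameters $q$. For $\varepsilon,\eta>0$, consider the statement
\begin{align*}
S(\varepsilon,\eta):\quad\forall p\ \exists q,x:\ A(p,q)x\le b+\varepsilon e,\ \ \eta|x|\le e.
\end{align*}

Suppose that the instance is AE solvable, and let $\varepsilon>0$. A pair $q,x$ that solves it for some $p$ solves the relaxed inequalities in a neighbourhood of $p$. By compactness, finitely many pairs serve all $p$. Thus $S(\varepsilon,\eta)$ holds for all small $\eta$.

Suppose instead that some $p$ admits no $q,x$. For any $x$, all entries of $A(p,q)x$ are minimized simultaneously by a choice of endpoints for $q$. Each of these finitely many realizations has a Farkas certificate of unsolvability, which remains valid for $b+\varepsilon e$ if $\varepsilon$ is small. Thus $S(\varepsilon,\eta)$ fails for all small $\varepsilon$ and all $\eta$.

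By quantifier elimination, we can compute a polynomially bounded $N\ge1$ such that $S$ is determined by the signs of nonzero integer polynomials $f(\varepsilon,\eta)$ of degree less than $2^N$, with the absolute values of the coefficients summing to less than $2^{2^N}$. Put
\begin{align*}
W=\{(\varepsilon,\eta):\ 0<\varepsilon<2^{-2^N},\ 0<\eta<\varepsilon^{2^N}\}.
\end{align*}
Among the monomials $\varepsilon^i\eta^j$ of $f$, take the one with least $j$, and then least $i$. On $W$, every other monomial is at most $\varepsilon$ times this one. Hence $f$ has constant sign on $W$. By the previous two paragraphs, $S$ holds on all of $W$ if the instance is AE solvable, and nowhere on $W$ otherwise.

Introduce universal parameters $\delta_j,\delta_j'\in[0,\frac12]$, $j=0,\dots,2N+1$, each with its port \eqref{port}. Call their values \emph{admissible} if all are positive and
\begin{align*}
\max(\delta_j,\delta_j')<\delta_{j-1}\delta_{j-1}'\quad\text{for all }j\ge1.
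\end{align*}
Admissible values exist. For all of them, $\varepsilon:=\delta_N$ and $\eta:=\delta_{2N+1}$ give a point of $W$. Impose the rows $A(p,q)x\le hb+ge$ with new variables $h,g$. Also impose the disjunction of the following tests, where $\delta$ runs over all new parameters in \eqref{t1}, and over $\delta_j,\delta_j'$ with $j\ge1$ in \eqref{t2}:
\begin{subequations}
\begin{gather}
\alpha(\delta)=1,\quad\beta(\delta)\le0;\label{t1}\\
\alpha(\delta_{j-1})=1,\quad\alpha(\delta_{j-1}')=\beta(\delta_{j-1}),\quad\alpha(\delta)=-1,\quad\beta(\delta_{j-1}')+\beta(\delta)\le0;\label{t2}\\
\alpha(\eta)=1,\quad\beta(\eta)=h,\quad\alpha(\varepsilon)=-h,\quad\beta(\varepsilon)=-g.\label{t3}
\end{gather}
\end{subequations}
Restrict $x,h,g$ and the port variables to $[-1,1]$, and encode the disjunction by Lemma~\ref{lemOr}. The auxiliary values chosen in that proof lie in $[-4,4]$, so after rescaling they can be restricted to $[-1,1]$, too.

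In view of the ports, \eqref{t1} implies $\delta\le0$, and \eqref{t2} implies $\delta_{j-1}\delta_{j-1}'\le\delta$. Conversely, if the values are not admissible, one of these tests is met with all ports tight and $x=0$, $h=g=0$.

If the values are admissible, only \eqref{t3} can be met. It gives $h\ge\eta$ and $g\le\varepsilon h$, so $x/h$ is as required in $S(\varepsilon,\eta)$. Conversely, a vector $x'$ as in $S(\varepsilon,\eta)$ yields the solution $x=\eta x'$, $h=\eta$, $g=\varepsilon\eta$. Hence the new system is AE solvable if and only if the original one is.
\end{proof}

\subsection{Special cases}

If $\iv B$ and $\iv D$ contain no existential parameter, the characterization in \cite{Hla15} puts AE solvability of \eqref{gen} in coNP. We now classify all remaining placements of the quantifiers. Real entries are allowed everywhere.

\begin{proposition}\label{propPos}
Let $U,E\subseteq\{\iv A,\iv B,\iv C,\iv D,\iv a,\iv b\}$, where $E$ contains $\iv B$ or $\iv D$. Consider systems \eqref{gen} with universal parameters only in $U$ and existential parameters only in $E$. Their AE solvability is
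\begin{enumerate}[(i)]
\item NP-complete if $U\subseteq\{\iv C,\iv b\}$,
\item $\Pi_2^p$-complete if $\iv a\in U\subseteq\{\iv C,\iv a,\iv b\}$,
\item $\cL(\forall\exists)$-complete if $U$ contains $\iv A$, $\iv B$ or $\iv D$.
\end{enumerate}
\end{proposition}

\begin{proof}
Universal parameters in $\iv C$ and $\iv b$ can be fixed at their upper and lower endpoints, respectively. Eliminate the existential matrix parameters by \eqref{elim}. In (i) this leaves an existential sentence with affine atoms, so the problem is in NP. In (ii) it leaves a $\forall\exists$ sentence with affine atoms, and such sentences can be decided in $\Pi_2^p$ \cite{Son}. Membership in (iii) follows from Theorem~\ref{thmMain}.

The existential parameters in Lemma~\ref{lemOr} lie in $\iv D$. They can be moved to $\iv B$ by equations $w=[-1,1]\mu_\psi$. Hardness in (i) thus follows from Proposition~\ref{propSim} with $n=0$.

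For (ii), take a Boolean sentence $\forall s\,\exists z\,\phi(s,z)$ with negations at the variables only. Impose $y_i=[-1,1]$ with universal right-hand sides. Replace the literals $s_i,\neg s_i,z_j,\neg z_j$ by
\begin{align*}
y_i\ge0,\quad y_i\le0,\quad w_j\ge1,\quad w_j\le-1,
\end{align*}
and apply Lemma~\ref{lemOr}. If the sentence is true, then for any $y$ we let $s_i$ be true when $y_i\ge0$, and choose $w_j=\pm1$ according to a suitable $z$. Conversely, a solution for $y\in\{\pm1\}^n$ gives a suitable $z$, with $z_j$ true when $w_j\ge1$.

For (iii), the universal parameters of the hard instances occur only in ports $r\alpha\le\beta$, which belong to $\iv D$. A slack variable moves them to $\iv B$. To move them to $\iv A$, replace the port by $r\alpha'=\beta'$, $\alpha'\ge0$, and add to $\Psi$ the conic conjunct
\[
(\alpha=\alpha'\wedge\beta'\le\beta)\vee(\alpha=-\alpha'\wedge-\beta'\le\beta).\qedhere
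\]
\end{proof}

Part (ii), together with \eqref{toEq}, settles controllable solvability of equations with free variables, which is not among the special cases characterized in \cite{Hla15}.

\begin{corollary}
It is $\Pi_2^p$-complete to decide whether for each $b\in\iv b$ there is $A\in\iv A$ such that $Ax=b$ has a solution.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tolerable solvability for a general prefix}\label{sTol}

We say that \eqref{gen} is of \emph{tolerable type} if all its existential parameters lie in the right-hand sides. Through an equation $y_i=\iv q_i$, a right-hand side parameter can be used as a variable in any number of rows. If the parameter is existential, this variable is a decision that must be taken before the later blocks are revealed. So $\pi$-solvability is here the feasibility of a multistage adjustable robust linear program whose uncertain coefficients vary independently in intervals.

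A \emph{mixed sentence} has the form
\begin{align*}
\forall u^1\ \exists z^1\ \forall u^2\ \cdots\ \exists z^k\ \forall u^{k+1}:\ \varphi.
\end{align*}
The $u^j$ are real vectors, the $z^j$ are vectors of propositional variables, and $\varphi$ may also use the literals $z_t=0$ and $z_t=1$ as atoms. Let $\cM$ be the class of problems reducible to deciding mixed sentences, with $k$ part of the input. Such mixed alternation was studied in the real number model by Cucker and Briquel \cite{CB}.

\begin{theorem}\label{thmTol}
For systems of tolerable type, the following hold.
\begin{enumerate}[(i)]
\item For every fixed $\pi$, the problem of $\pi$-solvability is in $\forall\R$. It is $\forall\R$-complete if $\pi$ contains $\forall\exists\forall$.
\item If the prefix is part of the input, the problem is $\cM$-complete.
\item If the prefix is part of the input, the problem is coNEXP-hard, even when all variables are restricted to $[-1,1]$.
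\end{enumerate}
\end{theorem}

By (iii) and the time hierarchy theorem, the problem with an unrestricted prefix has no polynomial algorithm. If the matrix is real, the endpoints of the universal intervals suffice, by the convexity argument at the end of this section. The problem then unfolds into one linear program of exponential size. For an interval matrix, no such unfolding can be computed in exponential time unless $\mathrm{EXP}=\mathrm{NEXP}$.

\subsection{Upper bounds}

The next lemma allows us to replace a real move of the existential player by the choice of an index.

\begin{lemma}\label{lemHelly}
A nonempty family of compact convex sets in a space of dimension at most $N$ has empty intersection if and only if there are members $C_0,\dots,C_N$ and affine functions $\ell_0,\dots,\ell_N$ such that $\sum_i\ell_i=0$ and $\ell_i<0$ on $C_i$ for each $i$.
\end{lemma}

\begin{proof}
Sufficiency is clear. For necessity, Helly's theorem gives $C_0,\dots,C_N$, possibly with repetitions, that have no common point. If some $C_i$ is empty, put $\ell_i=N$ and let the other functions be $-1$. Otherwise, strictly separate $C_0\times\dots\times C_N$ from the diagonal subspace. This gives linear functions $g_i$ with $\sum_ig_i=0$ such that the numbers $m_i=\max_{C_i}g_i$ have a negative mean $\bar m$. Put $\ell_i=g_i-m_i+\bar m$.
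\end{proof}

\begin{proof}[Proof of membership in Theorem~\ref{thmTol}(i) and (ii)]
After adding empty blocks, the prefix reads $\exists q^1\,\forall p^1\cdots\exists q^k\,\forall p^k$. Let $N$ be the number of existential parameters. Given $p^1,\dots,p^j$, let $K_j(p^1,\dots,p^j)$ be the set of those $(q^1,\dots,q^j)\in\iv q^1\times\dots\times\iv q^j$ for which the rest of the statement holds. The set $K_k$ is a polytope, because $q$ enters the right-hand side only. The set $K_{j-1}$ is a projection of $\bigcap_{p^j}K_j$. So all these sets are compact and convex.

Let $P\subseteq\iv q^1\times\dots\times\iv q^{j-1}$ be a polytope. It misses $K_{j-1}$ if and only if the sets $(P\times\iv q^j)\cap K_j$, $p^j\in\iv p^j$, have no common point. By Lemma~\ref{lemHelly}, this holds if and only if there are $p^{j,0},\dots,p^{j,N}\in\iv p^j$ and affine functions $\ell^{j,0},\dots,\ell^{j,N}$ of $(q^1,\dots,q^j)$ with zero sum such that, for each $i$,
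\begin{align*}
\{q\in P\times\iv q^j:\ \ell^{j,i}(q)\ge0\}\quad\text{misses}\quad K_j(p^1,\dots,p^{j-1},p^{j,i}).
\end{align*}
The system is not $\pi$-solvable if and only if the one-point polytope $\R^0$ misses $K_0$. Applying the equivalence $k$ times turns this into
\begin{align}\label{refute}
\exists(p^{1,i},\ell^{1,i})_{i}\ \forall i_1\ \cdots\ \exists(p^{k,i},\ell^{k,i})_{i}\ \forall i_k:\ \text{the system $\Sigma$ has no solution.}
\end{align}
The existential choices are subject to the above range and zero-sum conditions. The system $\Sigma$ is linear in $(q,x,y)$. It consists of \eqref{gen} with $p^j=p^{j,i_j}$, the ranges of $q$, and the inequalities $\ell^{j,i_j}(q)\ge0$.

By the Farkas lemma, unsolvability of $\Sigma$ is an existential statement. Encode each $i_j$ by propositional variables, and let them select the values of new real variables that stand for $p^{j,i_j}$ and $\ell^{j,i_j}$. The negation of \eqref{refute} is then a mixed sentence of polynomial size. For fixed $k$, we may instead expand each $\forall i_j$ into a conjunction. There are $(N+1)^k$ branches, so \eqref{refute} becomes an existential sentence of polynomial size.
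\end{proof}

\subsection{Lower bounds}

Lemma~\ref{lemOr} is no longer available, but the universal player can still switch rows on and off. For a universal parameter $\sigma\in[0,1]$, introduce variables $\rho,s^0,s^1\ge0$ with
\begin{align*}
s^0+s^1=\rho,\quad\sigma\rho=s^0.
\end{align*}
For $\tau\in\{0,1\}$, the row $\ell\le0$ \emph{guarded by $\sigma=\tau$} is the row $\ell\le s^\tau$. If $\sigma=\tau$, then $s^\tau=0$. Otherwise $s^\tau\to\infty$ as $\rho\to\infty$. So a guarded row is in force exactly when its guard holds.

A discrete move of the existential player is now simulated in two steps. That player distributes a weight between the two options, and the opponent selects one of them. The weight of the selected option must be passed on to the next move. If no weight arrives at the end, the zero vector solves the remaining rows.

\begin{lemma}\label{lemGuard}
Let $\Sigma(p)$ be a homogeneous linear system in $\zeta$, in which each entry of $p=(p^1,\dots,p^{k+1})$ occurs once as a coefficient and ranges over $[-1,1]$. Let $\Psi(\zeta,z)$ be a conic formula that may also contain propositional literals. One can construct a system of tolerable type, with a prefix $\pi$, that is $\pi$-solvable if and only if
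\begin{align}\label{mixedPort}
\forall p^1\ \exists z^1\ \cdots\ \exists z^k\ \forall p^{k+1}\ \exists\zeta:\ \zeta\text{ satisfies $\Sigma(p)$ and $\Psi(\zeta,z)$.}
\end{align}
\end{lemma}

\begin{proof}
For each disjunction $\psi$ in $\Psi$, add a propositional variable $z_{t(\psi)}$, quantified existentially after $p^{k+1}$, which will select a disjunct. List all propositional variables as $z_1,\dots,z_m$ in the order of the prefix; we may assume $m\ge1$. Replace each $\exists z_t$ by
\begin{align*}
\exists\lambda_t^0,\lambda_t^1\in[0,1]\ \ \forall\sigma_t\in[0,1],
\end{align*}
where $\lambda_t^0,\lambda_t^1$ are right-hand side parameters. Introduce variables $h$ and $\nu_\psi$. The \emph{formula rows} are $\Sigma(p)$, the row $\nu_\Psi\le0$, and
\begin{itemize}
\item $\ell\le\nu_\psi$ for an atom $\ell\le0$, and $\ell+h\le\nu_\psi$ for an atom $\ell<0$;
\item $h\le\nu_\psi$, guarded by $\sigma_t=1-\tau$, for a literal $z_t=\tau$;
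\item $\nu_{\psi_0}\le\nu_\psi$ and $\nu_{\psi_1}\le\nu_\psi$ for $\psi=\psi_0\wedge\psi_1$;
\item $\nu_{\psi_\tau}\le\nu_\psi$, guarded by $\sigma_{t(\psi)}=\tau$, for $\psi=\psi_0\vee\psi_1$ and $\tau=0,1$.
\end{itemize}
The \emph{weight rows} are $\lambda_1^0+\lambda_1^1\ge1$ and, for $\tau=0,1$,
\begin{align*}
\lambda_t^\tau&\le\lambda_{t+1}^0+\lambda_{t+1}^1&&\text{guarded by }\sigma_t=\tau\quad(t<m),\\
\lambda_m^\tau&\le h&&\text{guarded by }\sigma_m=\tau.
\end{align*}

Suppose that \eqref{mixedPort} is true. The existential player follows a winning strategy for it. Once $p^{k+1}$ is known, the player fixes a suitable $\zeta$, scaled so that $\ell\le-1$ for each true strict atom, and selects a true disjunct of each true disjunction. As long as $\sigma_{t'}=z_{t'}$ for all $t'<t$, the player puts $\lambda_t^{z_t}=1$ and $\lambda_t^{1-z_t}=0$. After the first deviation, all further $\lambda$ are zero.

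If there is no deviation, take $h=1$. Let $\nu_\psi$ be $\ell$ or $\ell+1$ at atoms, $0$ or $1$ at true or false literals, the maximum at conjunctions, and the value of the selected disjunct at disjunctions. Then $\nu_\psi\le0$ for every true $\psi$, and all rows in force hold.

If the first deviation occurs at $t$, set $\zeta$, $\nu$ and $h$ to zero. The formula rows are homogeneous, so they hold. The weight rows in force before $t$ read $1\le1$. The row with $\lambda_t^{z_t}$ on the left is not in force, and all other weight rows from $t$ on have a zero left-hand side.

Suppose that \eqref{mixedPort} is false. The universal player chooses $\sigma_t\in\{0,1\}$ with $\lambda_t^{\sigma_t}\ge\lambda_t^{1-\sigma_t}$, reads it as the move $z_t=\sigma_t$, and chooses $p$ by a winning strategy. In any solution, the weight rows give $h\ge2^{-m}>0$. By induction, $\nu_\psi\le0$ then implies $\psi$. So $\zeta$ would satisfy $\Sigma(p)$ and $\Psi$, which is impossible.
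\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thmTol}(i) and (ii)]
(ii) The constructions in Lemmas~\ref{lemProd} and~\ref{lemCopy} leave propositional literals untouched, and they are correct for each fixed truth assignment. Applied with an empty vector $u$, they turn a mixed sentence into the form \eqref{mixedPort}. Here $\Sigma(p)$ consists of the ports, and the copies are added to the last universal block. Now apply Lemma~\ref{lemGuard}.

(i) Deciding whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[\frac12,2]^n$ is complete for $\cR(\exists)$ \cite{AAM}. After scaling and negation, it is therefore $\forall\R$-hard to decide sentences $\forall p\in[-1,1]^n:\bigvee_jf_j(p)>0$. For such a sentence, the formula $\Psi$ of Lemma~\ref{lemCopy} expands into a disjunction of polynomially many conjunctions $\Psi_1,\dots,\Psi_J$ of atoms. Use the prefix
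\begin{align*}
\forall p,c\ \ \exists\lambda\in[0,1]^J\ \ \forall\sigma\in[0,1]^J.
\end{align*}
Impose $\sum_j\lambda_j\ge1$, the equation $\zeta=\sum_j\zeta^j$, and the ports for $\zeta$. Impose $\zeta^j=0$, guarded by $\sigma_j=0$. Impose the atoms of $\Psi_j(\zeta^j)$, guarded by $\sigma_j=1$, with each $\ell<0$ replaced by $\ell+\lambda_j\le0$.

Fix $p,c$. If some $\zeta$ satisfies the ports and $\Psi_j$, let $\lambda$ be the $j$th unit vector. For $\sigma_j=1$, let $\zeta^j$ be a large multiple of that vector and let the other summands be zero. For $\sigma_j\ne1$, let all summands be zero. In both cases we obtain a solution. Conversely, given $\lambda$ with some $\lambda_j>0$, the universal player can let $\sigma$ be the $j$th unit vector. Any solution then satisfies the ports and $\Psi_j$. So the system is $\forall\exists\forall$-solvable if and only if the sentence is true. Longer prefixes are obtained by adding empty blocks.
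\end{proof}

For the last part, we store an exponentially long assignment in one real number. Its bits are read by the halving technique of Savitch \cite{Sav} and Fischer and Rabin \cite{FR}. We work with strict interval enclosures, which makes it possible to keep all variables bounded.

\begin{proof}[Proof of Theorem~\ref{thmTol}(iii)]
In Succinct 3SAT, a Boolean circuit maps each $j\in\{0,1\}^n$ to the three literals of a clause over the variables $X_0,\dots,X_{2^n-1}$. Deciding whether all clauses can be satisfied is NEXP-complete \cite{PY}. We write truth values as $\pm1$, and a literal as a pair $(i,s)$ meaning $X_i=s$.

Let $f(y)=2y-\sgn(y)$ on $[-1,1]$, and let $y$ encode the assignment $X_i=\sgn f^i(y)$. Every assignment is encoded by all points of some open interval, and hence by an irrational $y$.

A pair $I=(\underline I,\overline I)\in[-1,1]^2$ stands for the set $\{y:\underline I\le y\le\overline I\}$. We write $I\Subset J$ for $\underline J<\underline I\wedge\overline I<\overline J$. Define
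\begin{align*}
G_0(I,J):\quad&(\underline I>0\wedge 2I-1\Subset J)\vee(\overline I<0\wedge 2I+1\Subset J),\\
G_{d+1}(I,J):\quad&\exists H\ \forall z\in\{0,1\}\ \exists I',J':\ G_d(I',J')\ \wedge\\
&\big[(z=0\wedge I\Subset I'\wedge J'\Subset H)\vee(z=1\wedge H\Subset I'\wedge J'\Subset J)\big].
\end{align*}
The formula $G_d$ has $O(d+1)$ atoms and the following two properties.
\begin{enumerate}[(a)]
\item $G_d(I,J)$ implies $f^{2^d}(I)\subseteq J$.
\item If $y$ is irrational and $f^{2^d}(y)$ is interior to $J$, then $G_d(I,J)$ holds for all sufficiently short $I\ni y$.
\end{enumerate}
Both are clear for $d=0$. For the induction step in (a), the two values of $z$ give $f^{2^d}(I)\subseteq H$ and $f^{2^d}(H)\subseteq J$. For (b), put $y'=f^{2^d}(y)$, which is again irrational. Choose $J'\Subset J$ with $f^{2^d}(y')$ in its interior. By induction, there is $I'$ with $y'$ in its interior such that $G_d(I',J')$. Choose $H\Subset I'$ with $y'$ in its interior. This answers $z=1$. The same argument with $y,H$ in place of $y',J$ answers $z=0$ for all short $I\ni y$.

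Consider the sentence which says that there is $I$ with $\underline I<\overline I$ such that, for every $j\in\{0,1\}^n$, there are $i=\sum_{d<n}i_d2^d$, a sign $s$ and pairs $I_0,\dots,I_n$ with the following properties:
\begin{itemize}
\item $(i,s)$ is a literal of clause $j$, and $I\Subset I_0$;
\item $(i_d=0\wedge I_d\Subset I_{d+1})\vee(i_d=1\wedge G_d(I_d,I_{d+1}))$ for all $d<n$;
\item $(s=1\wedge\underline I_n>0)\vee(s=-1\wedge\overline I_n<0)$.
\end{itemize}
If it is true, then by (a) any $y\in I$ encodes a satisfying assignment. Conversely, let an irrational $y$ encode one. For each clause, pick a true literal and use (b) to choose $I_n,\dots,I_0$ backwards around the corresponding iterates of $y$. There are finitely many clauses, so one short $I$ serves them all.

The circuit is evaluated by existential bits for its gates. Push negations to the bits, and replace each existential bit by a real $r\in[-1,1]$ with the literals $r>0$ and $r<0$. The value $r=0$ falsifies both and gives no advantage. All quantifiers occur under $\wedge$ and $\vee$ only, so they can be moved to the front. After negation, we see that it is coNEXP-hard to decide mixed sentences whose real variables $p_i$ range over $[-1,1]$ and whose atoms are propositional literals and nonstrict affine inequalities.

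Apply the construction of Lemma~\ref{lemGuard} to such a sentence. Let $\Sigma(p)$ consist of the equations $w_i=p_ih$, with the variable $h$ of that construction. Let $\Psi$ arise by replacing each atom $g^Tp+g_0\le0$ by $g^Tw+g_0h\le0$. For $h>0$, the formula $\Psi$ is equivalent to the original one. The proof of the lemma therefore applies, and the existential player needs only $(h,w)=(1,p)$ and $(h,w)=0$. The corresponding values $\nu_\psi$ have an explicit bound. So we may impose bounds on all variables except $\rho,s^0,s^1$.

To dispense with these, make $\sigma_t$ a universal right-hand side parameter. Write the rows guarded by $\sigma_t=0$ and by $\sigma_t=1$ as $\ell\le\Gamma\sigma_t$ and $\ell\le\Gamma(1-\sigma_t)$, where $\Gamma$ bounds all such $\ell$ on the box. For $\sigma_t\in\{0,1\}$, the guards act as before.

It remains to see that fractional $\sigma_t$ do not help the universal player. At any position of the game, fix the matrix parameters chosen so far. The values of the right-hand side parameters chosen so far from which the existential player wins form a convex set. Indeed, this set is a polyhedron at the end of the game, and each earlier move replaces it by a projection or by an intersection of convex sets. Hence each $\forall\sigma_t\in[0,1]$ is equivalent to $\forall\sigma_t\in\{0,1\}$. Rescaling the variables to $[-1,1]$ completes the proof.
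\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

The classical results on weak and strong solvability are the first level of a classification that covers all quantifier prefixes. From the second level on, independent intervals can express arbitrary polynomial dependencies. As a result, the finite reduction of \cite{Hla15} cannot be extended to general AE solvability with linear systems of polynomial size and degree. Nonlinear conditions are not excluded by this. When the existential intervals are confined to the right-hand side, convexity keeps every fixed prefix within $\forall\R$, but it does not prevent coNEXP-hardness for an unrestricted prefix.

We did not determine whether Theorem~\ref{thmBounded} extends to longer prefixes, nor whether the class $\cM$ is larger than coNEXP.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
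\end{document}
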